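# A short proof of the Kerkyacharian–Picard maxiset comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerkyacharian and Picard (2002) showed that local bandwidth selection and a hybrid wavelet rule have maxisets at least as large as that of hard thresholding. We give a short proof, for compactly supported wavelets on $[0,1]$ and $L_p$ loss with $1<p<\infty$, under their moment and deviation conditions on the noise. The hybrid rule is understood to test wavelets on their supports. One deterministic inequality yields local oracle inequalities for all three procedures, and one union bound places a weak Besov body in their maxisets. These two steps also cover $p=1$ and use neither maximal functions nor interpolation. The converse for thresholding is deduced from the Hardy–Littlewood theorem.

*Keywords:* Lepski's method; maxisets; oracle inequalities; wavelet thresholding; weak Besov bodies

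## 1. Introduction

The maxiset of a procedure is the set of functions that it estimates at a prescribed rate. Kerkyacharian and Picard (2002), cited below as KP, used maxisets to compare three adaptive methods: hard thresholding $\hat f^T$, the local bandwidth selector $\hat f^L$ of Lepski (1991) and Lepski *et al.* (1997), and the hybrid rule $\hat f^H$ of Picard and Tribouley (2000). They proved that a local oracle inequality forces the maxiset to contain a weak Besov body, and that all three methods satisfy such an inequality. Their conclusion is
$$MS(\hat f^T)=\mathcal B\cap\mathcal W^*\subset MS(\hat f^L)\cap MS(\hat f^H),$$
where $\mathcal B$ is a Besov body and $\mathcal W^*$ a weak Besov body. This is Theorem 1 below. It concerns a compactly supported wavelet basis, $L_p$ loss with $1<p<\infty$, and noise satisfying the moment and deviation bounds (6).

In KP each procedure has its own probabilistic analysis and its own local functional. The resulting weak bodies are then identified by means of Young's inequality, an interpolation theorem for weak spaces, and maximal functions. The inclusion $MS(\hat f^T)\subset\mathcal B\cap\mathcal W^*$ is quoted from Cohen *et al.* (2001). We know of no later simplification of this argument. Autin (2008) obtained a related comparison for a different, tree-structured rule under $L_2$ loss.

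Our proof rests on two observations. First, at a given point and for a given outcome, consider the level beyond which both signal and noise are small. None of the three procedures goes past this level, and none loses much by stopping before it. A single deterministic inequality (Lemma 2) therefore replaces the three analyses, with no splitting of the risk over events. Second, the procedures are all controlled by the tail sums of the largest wavelet coefficient active at the point. A union bound (Lemma 1) estimates these sums and replaces the harmonic analysis.

Several ingredients are borrowed. The framework and the integration step in Proposition 1 are those of KP. Collecting the excess noise in a pathwise remainder is a device used, for another selection rule, by Goldenshluger and Lepski (2014, Theorem 1). Weighted union bounds are the classical way to add weak-type estimates (Stein and Weiss 1969). For the converse we follow the scheme of Cohen *et al.* (2001) and Kerkyacharian and Picard (2000), with the maximal theorem in place of the unconditionality of the basis.

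Section 2 fixes the notation. Sections 3 and 4 contain the two lemmas and the oracle inequalities. The remarks in Section 4 record three points where the printed statements of KP need adjustment. Section 5 proves the comparison. Section 6, which the comparison does not need, recovers the identities between weak bodies in Theorems 1–3 of KP. We do not treat sup-norm loss, or the question of whether the inclusion above is strict.

## 2. Maxisets

Fix $1\le p<\infty$, $0<\alpha<1$ and $\beta>0$, and put $q=p(1-\alpha)$. For $n\ge2$, define $t=t_n$ and the integer $J=J_n$ by
$$t=(\log n/n)^{1/2},\qquad 2^{J}<t^{-\beta}\le2^{J+1}.$$
Let $(\mathcal X,\mu)$ be a finite measure space, $(E_j)_{j\ge0}$ a sequence of linear operators, and $\Theta\subset L_p(\mu)$ the parameter set. Estimators are jointly measurable in the point and the observation. Put
$$\rho(\hat f,f)=\sup_{n\ge2}t_n^{-\alpha p}\,\mathbb E\|\hat f_n-f\|_p^p,\qquad b(f)=\sup_{j\ge0}2^{j\alpha p/\beta}\|E_jf-f\|_p^p.$$
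The *maxiset* is $MS(\hat f)=\{f\in\Theta:\rho(\hat f,f)<\infty\}$. The *Besov body* $\mathcal B=\mathcal B_{\alpha/\beta,p,\infty}$ is $\{f\in\Theta:b(f)<\infty\}$. Constants $C$ may change from line to line, but never depend on $n$, $f$, the point, the level or the variable $\lambda$. We write $\asymp$ for inequalities in both directions with such constants.

In the *wavelet setting*, $\mu$ is Lebesgue measure on $[0,1]$, and $(\psi_{jk})_{j\ge0,k}$ is an orthonormal basis built from a bounded, compactly supported scaling function and wavelet. The basis is boundary-corrected or periodized; in the latter case $[0,1]$ is viewed as a circle. Level $0$ consists of the scaling functions. The supporting intervals $I_{jk}$ satisfy, for some $A\ge1$,
$$|\psi_{jk}|\le A2^{j/2}\mathbf 1_{I_{jk}},\qquad A^{-1}2^{-j}\le|I_{jk}|\le A2^{-j},\qquad\sum_k\mathbf 1_{I_{jk}}\le A.\tag{1}$$
Write $\beta_{jk}=\int f\psi_{jk}$, $\Delta_jf=\sum_k\beta_{jk}\psi_{jk}$ and $E_j=\Delta_0+\dots+\Delta_j$. We use the standard facts that the $E_j$ are uniformly bounded on $L_p$ and that $E_jf\to f$ in $L_p$. Finally, put
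$$D_f(\lambda)=\sum_{j\ge0}2^{j(p/2-1)}\#\{k:|\beta_{jk}|>\lambda\},\qquad w(f)=\sup_{\lambda>0}\lambda^qD_f(\lambda),$$
and let $\mathcal W^*=\{f\in\Theta:w(f)<\infty\}$.

## 3. From local oracle inequalities to maxisets

### 3.1. Weak Besov bodies

For a sequence $F=(F_j)_{j\ge0}$ of measurable functions with values in $[0,\infty]$, define
$$N_F(\lambda)=\sum_{j\ge0}2^{jp/2}\mu\{F_j>\lambda\},\qquad[F]=\sup_{\lambda>0}\lambda^qN_F(\lambda).$$
The quantity $[F]$ increases with $F$, and $[cF]=c^q[F]$. When $F$ depends on $f$, the associated *weak Besov body* is $\mathcal W(F)=\{f:[F(f)]<\infty\}$. Define the tail sums
$$(SF)_j=\sum_{m\ge0}2^{m/2}F_{j+m}.$$
They satisfy $F_j\le(SF)_j$ and $(SF)_{j+d}\le2^{-d/2}(SF)_j$ for $d\ge0$.

**Lemma 1.** *On any measure space, and for any $0<q<p<\infty$, we have $[SF]\le C[F]$.*

**Proof.** Choose $\theta$ with $1/2<\theta<p/(2q)$, and put $c=1-2^{1/2-\theta}$. If $F_{j+m}(x)\le c\lambda2^{-\theta m}$ for every $m\ge0$, then $(SF)_j(x)\le\lambda$. Hence
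$$\mu\{(SF)_j>\lambda\}\le\sum_{m\ge0}\mu\{F_{j+m}>c\lambda2^{-\theta m}\}.$$
Multiplying by $2^{jp/2}$ and summing over $j$ gives
$$N_{SF}(\lambda)\le\sum_{m\ge0}2^{-mp/2}N_F(c\lambda2^{-\theta m})\le(c\lambda)^{-q}[F]\sum_{m\ge0}2^{m(\theta q-p/2)}.$$
The last series converges. □

In the wavelet setting we apply this to
$$G_j(x)=G_j(f)(x)=\max\{|\beta_{jk}|:x\in I_{jk}\},$$
with $\max\emptyset=0$. The set $\{G_j>\lambda\}$ is the union of those $I_{jk}$ for which $|\beta_{jk}|>\lambda$. So (1) gives
$$N_G(\lambda)\asymp D_f(\lambda),\qquad[G]\asymp w(f).\tag{2}$$
It also gives $|\Delta_jf|\le A^22^{j/2}G_j$. Thus, for $i\ge j$,
$$|E_if-E_jf|\le A^22^{j/2}(SG)_j\ \text{ everywhere},\qquad|f-E_if|\le A^22^{j/2}(SG)_j\ \text{ a.e.}\tag{3}$$
The second bound follows by summing the levels above $i$, since a subsequence of the projections converges to $f$ almost everywhere.

### 3.2. Local oracle inequalities

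Let $F=F(f)$ be non-increasing in $j$. Put $j_\lambda(x)=\inf\{j:F_j(x)\le\lambda\}$ and $j^*=j_t$.

**Definition 1.** *The procedure $\hat f$ satisfies a local oracle inequality with functional $F$ if the following hold for all $f\in\Theta$. For every $n\ge2$ and every $x$ with $j^*=j^*(x)<\infty$,*
$$\mathbb E|\hat f_n(x)-f(x)|^p\le C\big\{(t2^{j^*/2})^p+|E_{j^*}f(x)-f(x)|^p+|E_Jf(x)-f(x)|^p\big\}.\tag{4}$$
*For every $\lambda>0$ and $j\ge0$,*
$$\int_{\{j_\lambda=j\}}|E_jf-f|^p\,d\mu\le C(\lambda2^{j/2})^p\mu\{j_\lambda=j\}.\tag{5}$$

**Proposition 1** (KP, Proposition 3). *If $\hat f$ satisfies a local oracle inequality with functional $F$, then*
$$\rho(\hat f,f)\le C\big(1+b(f)+[F(f)]\big).$$
*In particular, $\mathcal B\cap\mathcal W(F)\subset MS(\hat f)$.*

**Proof.** Assume that the right-hand side is finite. Since $F_j>t$ for $j<j^*$,
$$2^{j^*p/2}\le1+2^{p/2}\sum_j2^{jp/2}\mathbf 1\{F_j>t\}.$$
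Integrating, and using $t\le1$ and $p-q=\alpha p$, we get
$$\int(t2^{j^*/2})^p\,d\mu\le C(1+[F])\,t^{\alpha p}.$$
In particular, $j^*$ is finite almost everywhere. Summing (5) over $j$ gives the same bound for the integral of the second term in (4). The third term integrates to at most $b(f)2^{-J\alpha p/\beta}\le Cb(f)t^{\alpha p}$. □

## 4. Application to thresholding and to Lepski-type procedures

### 4.1. The procedures and the noise

Fix $K>0$ and put $\tau=\tau_n=Kt/4$.

*Local bandwidth selection.* Here $\mathcal X$ and the $E_j$ are arbitrary, and $\hat E_j$ estimates $E_jf$. A level $j\le J$ is admissible at $x$ if
$$|\hat E_i(x)-\hat E_{i'}(x)|\le4\tau2^{i'/2}\qquad\text{whenever }j\le i\le i'\le J.$$
The level $J$ is always admissible. We set $\hat f^L(x)=\hat E_{\hat j}(x)$, where $\hat j$ is the least admissible level.

*Thresholding.* In the wavelet setting, given estimates $\hat\beta_{jk}$, set
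$$\hat f^T=\sum_{j\le J}\sum_k\hat\beta_{jk}\mathbf 1\{|\hat\beta_{jk}|\ge4\tau\}\psi_{jk}.$$

*The hybrid rule.* In the wavelet setting, call $j\le J$ admissible at $x$ if $|\hat\beta_{ik}|\le4\tau$ whenever $j\le i\le J$ and $x\in I_{ik}$. Let $\hat j$ be the least admissible level, or $J$ if there is none. We set $\hat f^H(x)=\hat E_{\hat j}(x)$. For both wavelet rules, $\hat E_j$ means $\sum_{i\le j}\sum_k\hat\beta_{ik}\psi_{ik}$.

The *noise variables* of $\hat f^L$ are $\zeta=2^{-j/2}(\hat E_j(x)-E_jf(x))$. Those of $\hat f^T$ and $\hat f^H$ are $\zeta=\hat\beta_{jk}-\beta_{jk}$. In both cases $j\le J$. We assume that, uniformly over these variables, over $f\in\Theta$ and over $n\ge2$,
$$\mathbb E|\zeta|^{2p}\le C_1n^{-p},\qquad\mathbb P(|\zeta|>\tau)\le C_2n^{-\gamma},\qquad\text{with }\gamma\ge p\beta/2.\tag{6}$$
These are conditions (19) and (20) of KP. No independence is assumed.

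### 4.2. One inequality for the three procedures

Put $F_j^L=\sup_{i\ge j}2^{-i/2}|E_if-f|$.

**Proposition 2.** *Assume (6) for the procedure concerned.*

(a) *$\hat f^L$ satisfies a local oracle inequality with functional $(4/K)F^L$.*

(b) *In the wavelet setting, $\hat f^T$ and $\hat f^H$ satisfy a local oracle inequality with any non-increasing functional $F\ge c\,SG$, where $c>0$ is a constant.*

This follows from a deterministic lemma. Fix $n$ and $x$. For $\hat f^L$, let $\xi_j$ be the modulus of the noise variable at $(j,x)$. For the wavelet rules, let $\xi_j=\max\{|\hat\beta_{jk}-\beta_{jk}|:x\in I_{jk}\}$. Define the remainder
$$R=\sum_{j\le J}2^{j/2}\xi_j\mathbf 1\{\xi_j>\tau\}.$$

**Lemma 2.** *Let $\hat f$ be any of the three procedures. Let $\ell\ge0$ satisfy $F^L_\ell(x)\le\tau$ in the case of $\hat f^L$, or $(SG)_\ell(x)\le\tau$ in the other two cases. Then, for every outcome,*
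$$|\hat f(x)-f(x)|\le C(\tau2^{\ell/2}+R)+|E_Jf(x)-f(x)|.$$

**Proof.** All functions are evaluated at $x$. Let $m$ be the least integer $m\ge\ell$ such that $\xi_j\le\tau$ for all $m\le j\le J$; this condition is empty when $m>J$. Put $h=\min(m,J)$. Either $m=\ell$, or $m-1\le J$ and $\xi_{m-1}>\tau$. In both cases
$$\tau2^{h/2}\le\tau2^{\ell/2}+\sqrt2\,R.\tag{7}$$
We bound the three terms of
$$\hat f-f=(\hat f-\hat E_h)+(\hat E_h-E_hf)+(E_hf-f).$$

*The first term is at most $C\tau2^{h/2}$ in modulus.* For $\hat f^L$, we have $|\hat E_j-f|\le2\tau2^{j/2}$ for $m\le j\le J$. Thus $h$ is admissible, so $\hat j\le h$. The admissibility of $\hat j$ then gives $|\hat f-\hat E_h|\le4\tau2^{h/2}$.

For the wavelet rules, $|\hat\beta_{jk}|\le G_j+\xi_j\le2\tau$ whenever $m\le j\le J$ and $x\in I_{jk}$. So neither rule keeps, at $x$, a term of level above $h$. Among the levels $j\le h$, each rule discards only terms with $|\hat\beta_{jk}|\le4\tau$. By (1),
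$$|\hat f-\hat E_h|\le4\tau A^2\sum_{j\le h}2^{j/2}\le C\tau2^{h/2}.$$

*The second term* is at most $C\sum_{j\le h}2^{j/2}\xi_j\le C(\tau2^{h/2}+R)$ in modulus, for all three procedures.

*The third term* is $E_Jf-f$ if $h=J$. Otherwise $\ell\le h<J$. Its modulus is then at most $\tau2^{h/2}$ for $\hat f^L$, and at most $A^2\tau2^{h/2}+|E_Jf-f|$ for the wavelet rules, by (3).

Add the three bounds and use (7). □

**Proof of Proposition 2.** Each $\xi_j$ is the maximum modulus of a bounded number of noise variables, so it satisfies (6) with larger constants. The Minkowski and Cauchy–Schwarz inequalities give
$$(\mathbb ER^p)^{1/p}\le\sum_{j\le J}2^{j/2}\big(\mathbb E\xi_j^{2p}\;\mathbb P(\xi_j>\tau)\big)^{1/(2p)}\le C2^{J/2}n^{-1/2-\gamma/(2p)}\le Ct.$$
In the last step we used $2^{J/2}\le Cn^{\beta/4}$ and $\gamma\ge p\beta/2$.

For (a), Lemma 2 with $\ell=j^*$ now gives (4), and (5) holds by the definition of $F^L$.

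For (b), fix an integer $d\ge0$ with $2^{-d/2}\le cK/4$. Then $(SG)_{j^*+d}\le2^{-d/2}t/c\le\tau$, so Lemma 2 with $\ell=j^*+d$ gives (4). Inequality (5) follows from (3). □

**Remarks.** The functionals that KP use for the two wavelet rules satisfy the hypothesis of (b), as Section 6 shows. Proposition 2 therefore gives their Propositions 5–7, without requiring $f$ to be bounded. Three adjustments to the printed statements should be noted.

First, KP write $\sup_{i\ge j}|E_if-f|$ in (5), although they use only the term $i=j$. Omitting the supremum strengthens Proposition 1. In case (b), (3) gives the version with the supremum as well. In case (a) that version is false in general. Take $K=4$, a one-point space and $f=1$. Let $E_jf=(1+1/j)f$ when $j$ is a positive square, and $E_jf=f$ otherwise. For $i=(s+1)^2$, $s\ge1$, and $\lambda=2^{-i/2}/i$, we find $j_\lambda=s^2+1$, while the supremum equals $2^s\lambda2^{j_\lambda/2}$.

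Second, the displayed definitions of the hybrid rule and its functional in KP use dyadic cells, while their proof uses the supports of the wavelets. We follow the proof. With dyadic cells, the rule would not consistently estimate a single wavelet outside its own cell.

Third, KP assume $\gamma>p\beta/2$ for $\hat f^L$ and $\gamma>p$ for the wavelet rules. Their argument for the wavelet rules uses $2^J=O(n)$, that is, $\beta\le2$, and their comparison takes $\beta=2$. In these ranges their assumptions imply (6).

## 5. Comparing the three procedures

**Theorem 1.** *Consider the wavelet setting, with $0<\alpha<1$, $\beta>0$ and $q=p(1-\alpha)$. Assume (6) for each procedure concerned, and let $f\in\Theta$.*

(a) *For $1\le p<\infty$ and $\hat f\in\{\hat f^L,\hat f^T,\hat f^H\}$,*
$$\rho(\hat f,f)\le C\big(1+b(f)+w(f)\big).$$

(b) *For $1<p<\infty$,*
$$b(f)+w(f)\le C\big(\rho(\hat f^T,f)+\|f\|_p^p\big).$$

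*Hence, for $1<p<\infty$,*
$$MS(\hat f^T)=\mathcal B\cap\mathcal W^*\subset MS(\hat f^L)\cap MS(\hat f^H).$$
*When $\Theta$ is bounded in $L_p$, each of these inclusions sends balls into balls.*

**Proof of (a).** By (3), $F^L\le A^2SG$ almost everywhere. Propositions 1 and 2 therefore give $\rho(\hat f,f)\le C(1+b(f)+[SG])$ for all three procedures. By Lemma 1 and (2), $[SG]\le C[G]\le Cw(f)$. □

This completes the part of the comparison that is proved in KP. We now prove the part that they quote.

Let $Mg(x)$ be the supremum of the averages of $|g|$ over the balls containing $x$. On $\mathbb R^d$, $[0,1]^d$ or the circle, the Hardy–Littlewood theorem (Stein 1993, Chapter I) states that
$$\mu\{Mg>\lambda\}\le C\lambda^{-1}\|g\|_1,\qquad\|Mg\|_p\le C\|g\|_p\quad(1<p<\infty).\tag{8}$$

**Proof of (b).** For $g\in L_p$, (1) gives $2^{j/2}G_j(g)\le A^2Mg$. The levels with $G_j(g)(x)>\lambda$ thus satisfy $2^{j/2}<A^2Mg(x)/\lambda$. Summing a geometric series,
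$$\sum_j2^{jp/2}\mathbf 1\{G_j(g)>\lambda\}\le C(Mg/\lambda)^p.$$
Integrating, and using (2) and (8), we obtain
$$D_g(\lambda)\le C\lambda^{-p}\|g\|_p^p.\tag{9}$$

Write $\rho=\rho(\hat f^T,f)$, and note that $t_n<\tfrac32t_{n+1}$ for all $n\ge2$. Fix $n_0\ge2$ with $C_2n_0^{-\gamma}\le1/2$. Given $\lambda\le\tau_{n_0}$, let $n$ be the first integer $n\ge n_0$ with $\tau_n\le\lambda$. Then $2\lambda<3\tau_n$.

By (6), a coefficient with $\lambda<|\beta_{jk}|\le2\lambda$ is discarded by $\hat f_n^T$ with probability at least $1/2$; it is always discarded if $j>J_n$. When it is discarded, it is also the $(j,k)$ coefficient of $f-\hat f_n^T$. So (9) yields
$$D_f(\lambda)-D_f(2\lambda)\le2\,\mathbb ED_{f-\hat f_n^T}(\lambda)\le C\lambda^{-p}\rho\,t_n^{\alpha p}\le C\rho\,\lambda^{-q}.$$
For $\lambda>\tau_{n_0}$, (9) gives directly $D_f(\lambda)\le C\|f\|_p^p\lambda^{-q}$. Summing the differences at $\lambda,2\lambda,4\lambda,\dots$ proves that $w(f)\le C(\rho+\|f\|_p^p)$.

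Next, given $j$ with $2^j\ge t_2^{-\beta}$, let $n$ be the largest integer with $t_n^{-\beta}\le2^j$. Then $J_n<j$, so $f-E_jf=(\mathrm{Id}-E_j)(f-\hat f_n^T)$. Also $t_n^\beta\le C2^{-j}$, by the maximality of $n$. Hence
$$\|f-E_jf\|_p^p\le C\rho\,t_n^{\alpha p}\le C\rho\,2^{-j\alpha p/\beta}.$$
For the finitely many remaining $j$, use $\|f-E_jf\|_p\le C\|f\|_p$. This bounds $b(f)$. □

## 6. The weak Besov bodies of the different functionals

In this section $0<r<q<p<\infty$ are arbitrary. Put $F_j^*=\sup_{i\ge j}F_i$ and $(M_rF)_j=(M(F_j^r))^{1/r}$. In the wavelet setting, put
$$F_j^\Delta=2^{-j/2}|\Delta_jf|,\qquad\tilde F_j=\sum_k|\beta_{jk}|\mathbf 1_{Q_{jk}},\qquad F^T=SM_rF^\Delta,\qquad F^H=S\tilde F.$$
The $Q_{jk}$ may be either the dyadic cells attached to the wavelets, which are disjoint at each level, or the supports $I_{jk}$. Up to constant factors, $F^L$, $F^T$ and $F^H$ are the functionals of KP.

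**Theorem 2** (KP, Theorems 1–3 and Section 5).

(a) *On any measure space, $[F]\asymp[F^*]\asymp[SF]$.*

(b) *On $\mathbb R^d$, $[0,1]^d$ or the circle, with Lebesgue measure, $[F]\asymp[M_rF]$.*

(c) *In the wavelet setting, for integrable $f$,*
$$w(f)\asymp[F^\Delta]\asymp[\tilde F]\asymp[F^T]\asymp[F^H],\qquad C^{-1}[F^L]\le w(f)\le C\big([F^L]+\|f\|_1^q\big).$$
*In particular, these functionals all define the same weak Besov body.*

For (c) we need a lemma, whose finite-dimensional argument is taken from Lemma 8 of KP.

**Lemma 3.** *There is $\delta>0$, depending only on the basis, such that $F_j^\Delta\ge\delta|\beta_{jk}|$ on a subset of $I_{jk}$ of measure at least $\delta|I_{jk}|$.*

**Proof.** Let $a$ be the mean of $F_j^\Delta$ on $I_{jk}$. Since $\beta_{jk}=\int(\Delta_jf)\psi_{jk}$, (1) gives $|\beta_{jk}|\le A^2a$. We may assume $a>0$.

Rescale $I_{jk}$ to $[0,1]$. The restriction of $\Delta_jf$ then belongs to one of finitely many fixed finite-dimensional spaces of bounded functions, spanned by pieces of the generating functions. By equivalence of norms, $F_j^\Delta\le Ba$ almost everywhere on $I_{jk}$, for a constant $B$.

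If $\sigma$ is the proportion of $I_{jk}$ on which $F_j^\Delta\ge a/2$, then $a\le a/2+\sigma Ba$. Thus $\sigma\ge1/(2B)$. □

**Proof of Theorem 2.** (a) We have $F\le F^*\le SF$, so Lemma 1 applies.

(b) Lebesgue's differentiation theorem gives $F\le M_rF$ almost everywhere. Conversely, $F_j^r\le\lambda^r+F_j^r\mathbf 1\{F_j>\lambda\}$, so the first inequality in (8) gives
$$\mu\{(M_rF)_j>2^{1/r}\lambda\}\le C\lambda^{-r}\int_{\{F_j>\lambda\}}F_j^r\,d\mu\le C\sum_{m\ge0}2^{mr}\mu\{F_j>2^m\lambda\}.$$
Multiply by $2^{jp/2}$ and sum over $j$. The result is at most $C[F]\lambda^{-q}\sum_m2^{m(r-q)}\le C[F]\lambda^{-q}$.

(c) For dyadic cells, $N_{\tilde F}\asymp D_f$ by definition. For supports, $G\le\tilde F\le AG$. In both cases $[\tilde F]\asymp w(f)$.

Since $F^\Delta\le A^2G$, we have $[F^\Delta]\le Cw(f)$. In the other direction, Lemma 3 and the bounded overlap in (1) give
$$2^{-j}\#\{k:|\beta_{jk}|>\lambda\}\le C\mu\{F_j^\Delta>\delta\lambda\},$$
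whence $w(f)\le C[F^\Delta]$. The assertions for $F^T$ and $F^H$ now follow from (a) and (b).

The bound $[F^L]\le Cw(f)$ follows from (2), (3) and Lemma 1. Finally, $F_{j+1}^\Delta\le2F_j^L$ and $F_0^\Delta\le C\|f\|_1$. These give $[F^\Delta]\le C([F^L]+\|f\|_1^q)$. □

**Remark.** Lemma 3 also gives $M_rF^\Delta\ge\delta^{1+1/r}G$ for every $r>0$. Thus $F^T\ge c\,SG$. When $Q_{jk}=I_{jk}$, we have $F^H\ge SG$. Both functionals are therefore covered by Proposition 2(b).

## References

Autin, F. (2008) On the performances of a new thresholding procedure using tree structure. *Electron. J. Statist.*, **2**, 412–431.

Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001) Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, **11**, 167–191.

Goldenshluger, A. and Lepski, O. (2014) On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, **159**, 479–543.

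Kerkyacharian, G. and Picard, D. (2000) Thresholding algorithms, maxisets and well-concentrated bases. *Test*, **9**, 283–344.

Kerkyacharian, G. and Picard, D. (2002) Minimax or maxisets? *Bernoulli*, **8**, 219–253.

Lepski, O.V. (1991) Asymptotically minimax adaptive estimation I: Upper bounds. Optimally adaptive estimates. *Theory Probab. Appl.*, **36**, 682–697.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997) Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

Picard, D. and Tribouley, K. (2000) Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.*, **28**, 298–335.

Stein, E.M. (1993) *Harmonic Analysis*. Princeton, NJ: Princeton University Press.

Stein, E.M. and Weiss, N.J. (1969) On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.*, **140**, 35–54.
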